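\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mC}{\mathbf{C}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mM}{\mathbf{M}}
\newcommand{\mZ}{\mathbf{Z}}
\newcommand{\mL}{\boldsymbol{\Lambda}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\eig}{eig}

\title{Clustering Reduces the Dimension:\\ The Rank of Gromov-Wasserstein Prototypes of Gaussian Data}
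\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributional reduction summarizes data by $n$ weighted prototypes in $\R^d$ that minimize a Gromov-Wasserstein (GW) discrepancy. We determine how many dimensions these prototypes use, for the spectral (PCA) model and centered Gaussian data of any dimension and covariance. Each eigenvalue of the covariance of optimal prototypes is either exactly zero or at least a universal fraction of the corresponding eigenvalue of the data. The number of nonzero eigenvalues is given, up to $O((\log n)^{5/6})$, by a non-convex water-filling rule. GW clustering therefore reduces the dimension even when no such constraint is imposed: the largest possible rank is $(1.5918\ldots+o(1))\log n$, and isotropic data attain it. We then compare joint and sequential methods on these data. PCA followed by GW clustering is exactly optimal. The reverse order explains, in the worst case, a fraction $0.5117\ldots+o(1)$ of what the optimum explains. With k-means as the clustering step, this fraction can vanish in both orders.
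\end{abstract}

\section{Introduction}

A summary of a dataset has two sizes: the number $n$ of its representatives and the number $d$ of coordinates used to describe them. Clustering controls the first and dimensionality reduction (DR) the second. \citet{vanassel2025} showed that a single problem, \emph{distributional reduction} (DistR), controls both. It looks for the distribution with $n$ atoms in $\R^d$ that is closest to the data in the Gromov-Wasserstein (GW) sense. When the constraint on $d$ is dropped, it becomes a clustering problem, the semi-relaxed GW barycenter of \citet{vincentcuaz2022}.

\textbf{How many dimensions do $n$ prototypes need?}
The two problems coincide once $d$ reaches the rank of the barycenter. \citet[Section 4.2]{vanassel2025} rely on this to transfer their clustering guarantees to DistR, and point out that this rank is unknown. Their comparison with sequential methods, which reduce and cluster one after the other, is empirical. Both issues depend on how $n$ and $d$ interact. For centered data in $\R^p$ the obvious bound on the rank is $\min(p,n-1)$, and we know of no better one, even for Gaussian data.

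\textbf{A loss that discards directions.}
Suppose that the clusters explain a fraction $a$ of the variance of a Gaussian coordinate. This costs at least $-\frac12\log(1-a)$ nats, out of the $\log n$ that a label can carry. The k-means objective pays back an amount proportional to $a$, so it spreads its budget thinly over directions of equal variance. The GW objective pays back an amount proportional to $a^2$, so it should prefer to resolve a few directions well. This suggests an approximately low-rank solution. It does not explain an exactly low rank, because a very large number of weak directions could be present with almost no effect on the loss. The main difficulty is to exclude them.

\textbf{Contributions.}
We treat inner-product similarities, the quadratic loss and an arbitrary centered Gaussian input. All constants are independent of the dimension and of the covariance.
\begin{itemize}[leftmargin=*]
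\item We prove an all-or-nothing law, valid for every $n$: an optimal solution either discards a direction or keeps a universal fraction of its variance (Theorem~\ref{thm:gap}).
\item We determine the rank, the spectrum and the value of every optimal solution to leading order (Theorem~\ref{thm:rank}). Beyond about $1.59\log n$, additional embedding dimensions leave the optimal loss exactly unchanged (Corollary~\ref{cor:rank}).
\item We find the exact asymptotic price of performing DR and clustering sequentially (Theorem~\ref{thm:seq}).
\end{itemize}

\textbf{Outline.}
Section~\ref{sec:background} expresses DistR through the covariance explained by the clusters. Section~\ref{sec:rank} states the results on the rank, and Section~\ref{sec:seq} those on sequential methods. Complete proofs are in the appendix.

\textbf{Notations.}
We write $[n]=\{1,\dots,n\}$ and $x_+=\max(x,0)$. The Euclidean norm is $|\cdot|$, the Frobenius norm is $\|\cdot\|_F$, and $\eig_j$ is the $j$-th largest eigenvalue. Logarithms are natural. The letters $c,C$ denote positive universal constants that may change from line to line. Throughout, $n\ge2$ and
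\[
S=2\log n,\qquad \ell(a)=-\log(1-a)\quad(0\le a<1).
\]

\section{Background on Distributional Reduction}\label{sec:background}

\subsection{The Spectral Model}

Let $X\in\R^p$ be a random data point with second moment matrix $\mL=\E XX^\top$. A \emph{label} is a random variable $J\in[n]$ defined jointly with $X$. Its joint law with $X$ is a semi-relaxed coupling, so soft assignments are allowed. We set $h_k=\Prob(J=k)$ and let $(X',J')$ be an independent copy of $(X,J)$.

For $1\le d\le p$, the PCA model of \citet{vanassel2025} uses inner products in both spaces and the quadratic loss in the GW discrepancy \citep{memoli2011}:
\begin{equation}\tag{DistR}\label{eq:distr}
\min_{J,\ \mZ=(z_1,\dots,z_n)^\top\in\R^{n\times d}}\ \E\big(\langle X,X'\rangle-\langle z_J,z_{J'}\rangle\big)^2 .
\end{equation}
The semi-relaxed GW barycenter leaves the output similarity matrix free:
\begin{equation}\tag{srGWB}\label{eq:bary}
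\min_{J,\ \overline{\mC}\in\R^{n\times n}}\ \E\big(\langle X,X'\rangle-\overline C_{JJ'}\big)^2 .
\end{equation}
We also call \eqref{eq:bary} \emph{GW clustering}. The trivial summary $\mZ=0$ has loss $\|\mL\|_F^2$. The \emph{gain} of a solution is $\|\mL\|_F^2$ minus its loss, and $G_{n,d}$ denotes the optimal gain in \eqref{eq:distr}.

The \emph{spectrum} of a solution is the list $\nu_1\ge\dots\ge\nu_d\ge0$ of eigenvalues of $\sum_kh_kz_kz_k^\top$. Its \emph{rank} $r$ is the number of nonzero $\nu_j$.

\subsection{Explained Covariance}

Let $\bar x_k=\E[X\mid J=k]$ and $\mM(J)=\sum_kh_k\bar x_k\bar x_k^\top$. The following form of the problem is standard. It is proved, with the next proposition, in Appendix~\ref{app:background}.

\begin{lemma}\label{lem:gain}
For a fixed label $J$, the best gain in \eqref{eq:distr} is $\sum_{j\le d}\eig_j(\mM(J))^2$, and any $\mZ$ attaining it has $\nu_j=\eig_j(\mM(J))$ for $j\le d$. Problem \eqref{eq:bary} is the case $d=p$. Minimizers exist.
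\end{lemma}

GW clustering thus maximizes $\|\mM(J)\|_F^2$, while k-means maximizes $\tr\mM(J)$.

From now on $X\sim\N(0,\mL)$, with $\mL=\diag(\lambda_1,\dots,\lambda_p)$ and $\lambda_1\ge\dots\ge\lambda_p>0$. Write $X=\mL^{1/2}\xi$ with $\xi\sim\N(0,\mI_p)$, and let $\mA(J)$ be the covariance matrix of $\E[\xi\mid J]$. Then $\mM(J)=\mL^{1/2}\mA(J)\mL^{1/2}$, and $A_{jj}(J)$ is the fraction of the variance of $X_j$ explained by $J$.

\begin{proposition}\label{prop:align}
The following hold.
\begin{enumerate}[label=(\roman*)]
\item Every label satisfies $\sum_j\ell(\eig_j\mA(J))\le S$.
\item $G_{n,d}$ equals the optimal gain of \eqref{eq:bary} for the truncated vector $(X_1,\dots,X_d)$.
\item The spectrum of any minimizer of \eqref{eq:distr} has the form $\nu_j=\lambda_ja_j$ with $1>a_1\ge\dots\ge a_d\ge0$. The truncated problem has an optimal label with $\mA(J)=\diag(a_1,\dots,a_d)$.
\end{enumerate}
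\end{proposition}

\section{The Dimension of Optimal Prototypes}\label{sec:rank}

\subsection{An All-or-Nothing Law}

Our first result shows that weak directions never occur (proof in Appendix~\ref{app:gap}).

\begin{theorem}\label{thm:gap}
There is a universal constant $c_\star>0$ with the following property. For all $n\ge2$, $d\le p$ and $\mL$, every minimizer of \eqref{eq:distr} satisfies, for each $j\le d$,
\[
\nu_j=0\qquad\text{or}\qquad c_\star\lambda_j\le\nu_j<\lambda_j .
\]
In particular $r\le(2/c_\star)\log n$.
\end{theorem}

The proof starts from the fact that an optimal label also solves a k-means problem, in which coordinate $j$ has variance $\gamma_j=\lambda_j^2a_j$. A direction with small $a_j$ is weighted down by the solution itself. If the centers nevertheless use it, then one center can be removed at a very small cost. Optimality then forces the heaviest cell to be thin in every direction, which is incompatible with its mass being at least $1/n$. A second argument handles directions whose variance is far above the resolution of the clustering.

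\subsection{Non-Convex Water-Filling}

Proposition~\ref{prop:align} suggests maximizing $\sum_j\lambda_j^2a_j^2$ under the constraint $\sum_j\ell(a_j)\le S$. With a multiplier $\omega>0$, coordinate $j$ maximizes $ta^2-\ell(a)$, where $t=\lambda_j^2/\omega$. Let $a_\star$ be the unique root in $(0,1)$ of $a/(1-a)=2\ell(a)$, and set
\[
a_\star=0.7153\ldots,\qquad \ell_\star=\ell(a_\star)=1.2564\ldots,\qquad t_\star=\frac{\ell_\star}{a_\star^2}=\frac1{2a_\star(1-a_\star)}=2.455\ldots
\]
For $t\le t_\star$ the maximum is attained at $a=0$. For $t\ge t_\star$ it is attained at
\[
\alpha(t)=\tfrac12\big(1+\sqrt{1-2/t}\,\big)\ \ge\ a_\star
\]
(Lemma~\ref{lem:scalar}). In Shannon's reverse water-filling, a direction enters the solution continuously. Here it enters with a jump from $0$ to $a_\star$.

The budget needed to open $m$ directions, and the number that can be opened, are
\begin{equation}\label{eq:D}
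S_m=\sum_{j\le m}\ell\Big(\alpha\big(t_\star\lambda_j^2/\lambda_m^2\big)\Big),\qquad D=D_d=\max\{m\le d:\ S_m\le S\}.
\end{equation}
We have $S_1=\ell_\star<2\log2$ and $S_{m+1}\ge S_m+\ell_\star$. Hence $1\le D\le S/\ell_\star$ and $D_d=\min(d,D_p)$.

Let $\omega$ be the smallest positive number in $[\lambda_{D+1}^2/t_\star,\ \lambda_D^2/t_\star]$ such that $\sum_{j\le D}\ell(\alpha(\lambda_j^2/\omega))\le S$. If $D=d$, the left endpoint is replaced by $0$. Define
\[
b_j=\alpha(\lambda_j^2/\omega)\quad(j\le D),\qquad b_j=0\quad(j>D).
\]
By continuity in $\omega$ and the maximality of $D$,
\begin{equation}\label{eq:budget}
S-\ell_\star\le\sum_j\ell(b_j)\le S .
\end{equation}
Our main theorem states that this rule describes every minimizer (proof in Appendix~\ref{app:rank}).

\begin{theorem}\label{thm:rank}
There is a universal constant $C$ such that, for all $n\ge2$, $d\le p$ and $\mL$, every minimizer of \eqref{eq:distr} satisfies
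\[
|r-D|\le C(\log n)^{5/6},\qquad \sum_{j\le d}\Big|\frac{\nu_j}{\lambda_j}-b_j\Big|\le C(\log n)^{5/6}.
\]
Moreover, $\big|G_{n,d}-\sum_j\lambda_j^2b_j^2\big|\le C\omega(\log n)^{2/3}$.
\end{theorem}

Since $\sum_j\lambda_j^2b_j^2\ge\omega(S-\ell_\star)$, the last bound is a relative error of $O((\log n)^{-1/3})$. The first bound concerns the exact rank, with no threshold on the eigenvalues.

\begin{corollary}\label{cor:rank}
Let $d_\star$ be the least $d$ for which \eqref{eq:distr} and \eqref{eq:bary} have the same value. Both $d_\star$ and the rank of every optimal barycenter equal $D_p+O((\log n)^{5/6})$. In particular:
\begin{enumerate}[label=(\roman*)]
\item For every covariance, they are at most $(2/\ell_\star)\log n+C(\log n)^{5/6}$, where $2/\ell_\star=1.5918\ldots$
\item If $\mL=\mI_p$ and $p\ge2\log n$, they equal $(2/\ell_\star)\log n+O((\log n)^{5/6})$. All but $o(\log n)$ of the nonzero $\nu_j$ of an optimal barycenter equal $a_\star+o(1)$.
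\item If $\lambda_j=j^{-\beta}$ with $\beta>0$ fixed and $p\ge2\log n$, they are asymptotic to
\[
2\log n\Big/\int_0^1\ell\big(\alpha(t_\star u^{-2\beta})\big)\,du .
\]
\end{enumerate}
\end{corollary}

Item (ii) matters when a DistR summary is interpreted. Isotropic noise has no preferred subspace. Yet its optimal prototypes lie exactly in a subspace of dimension about $1.59\log n$, and explain about $71.5\%$ of the variance there. Low-dimensional prototypes are therefore not, by themselves, evidence of low-dimensional data.

\begin{remark}[Finite datasets]\label{rem:finite}
Fix $n,d,\mL$ and solve \eqref{eq:distr} for the empirical distribution of $N$ independent samples. Almost surely, as $N\to\infty$, the optimal gains converge to $G_{n,d}$, and every limit point of the optimal spectra is the spectrum of a minimizer for $\N(0,\mL)$. These limit points thus obey Theorems~\ref{thm:gap} and~\ref{thm:rank}. The proof is in Appendix~\ref{app:background}.
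\end{remark}

\textbf{Related work.}
GW quantization was introduced by \citet{memoli2018}. The closest recent work is \citet{beier2026}, who prove existence, the rate $n^{-1/p}$ in fixed dimension $p$, and the existence of Monge maps for inner products. Their constants depend on the distribution, whereas the loss of rank occurs when $p$ exceeds a multiple of $\log n$. Inner-product GW problems between Gaussians have closed forms \citep{delon2022,le2022,dandapanthula2025}, which do not cover a target with $n$ atoms. The related covariance loss $\|\mL-\mM(J)\|_F$ is bounded for distributions on a ball by \citet{boedihardjo2024} and \citet{jain2023}.

For k-means, optimal Gaussian centers span a principal subspace \citep{tarpey1995,luschgy2002}, and their error follows classical water-filling \citep{luschgy2004}. Luschgy and Pag\`es also ask for the dimension of this subspace when the spectrum is fixed and decays. That question concerns a different objective and is not our subject. For k-means, no logarithmic bound holds uniformly in $\mL$, as Theorem~\ref{thm:seq}(iii) shows. A collapse of dimension in a Gaussian partition problem also underlies the propeller conjecture of \citet{khot2009}.

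Three ideas in our proofs are borrowed. Linearizing the GW objective with an auxiliary matrix is the basis of the duality of \citet{zhang2024}. Exchanging one center for another is the standard move of local search \citep{kanungo2004}. The construction of good labels uses Shannon's random coding \citep[Chapter 10]{cover2006}.

\section{Joint and Sequential Reduction}\label{sec:seq}

We now consider the two sequential methods of \citet{vanassel2025}, with each step solved exactly. DR$\to$C projects the data on the first $d$ principal components, clusters the projection and returns the centroids. C$\to$DR clusters the data and applies weighted PCA to the centroids, so its gain is $\sum_{j\le d}\eig_j(\mM(J))^2$. The clustering step is either \eqref{eq:bary} or k-means. The \emph{efficiency} of a method is its gain divided by $G_{n,d}$. The next result is proved in Appendix~\ref{app:seq}.

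\begin{theorem}\label{thm:seq}
For centered Gaussian data, the following hold.
\begin{enumerate}[label=(\roman*)]
\item With GW clustering, DR$\to$C has efficiency $1$ for all $n$, $d$ and $\mL$.
\item With GW clustering, the infimum of the efficiency of C$\to$DR, over all $p$, $d$, $\mL$ and optimal barycenters, tends to $a_\star^2=0.5117\ldots$ as $n\to\infty$.
\item Let $\mL=\mI_p$, $n\to\infty$ and $d/\log n\to\infty$. With k-means, the efficiency of both methods tends to $0$. The k-means centers span a space of dimension $r$ with $r/\log n\to\infty$.
\end{enumerate}
\end{theorem}

On Gaussian data, then, the joint method gains nothing over PCA followed by a clustering step that uses the GW loss. It does gain over the opposite order, and over k-means in either order.

Item (iii) also qualifies a statement of \citet[Section 4.2]{vanassel2025}. Building on \citet{chen2023}, they describe \eqref{eq:bary} as equivalent to kernel k-means for positive semi-definite inputs. Both problems admit hard assignments as optimizers, but their solutions can be very different, already for the linear kernel.

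\section{Conclusion}

For Gaussian data, the number of prototypes determines their dimension. The barycenter has exactly low rank, that rank follows a discontinuous water-filling rule, and the rule gives the price of each sequential method.

The results concern global minimizers of the spectral model. The constant $c_\star$ is not optimized, and we do not claim that the exponent $5/6$ is sharp. Some assumption on the data is necessary, since the uniform distribution on the vertices of a centered simplex with $n$ vertices has a barycenter of rank $n-1$. Whether an approximate version holds for all log-concave distributions, and what replaces it for neighbor embedding losses, remain open.

\appendix
\section{Appendix}

\textbf{Outline of the appendix.}
Appendix~\ref{app:background} proves the results of Section~\ref{sec:background} and Remark~\ref{rem:finite}. Appendix~\ref{app:gap} proves Theorem~\ref{thm:gap}. Appendix~\ref{app:rank} proves Theorem~\ref{thm:rank} and Corollary~\ref{cor:rank}. Appendix~\ref{app:seq} proves Theorem~\ref{thm:seq}.

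\textbf{Classical results.} We use the following facts.
\begin{enumerate}[label=(F\arabic*)]
\item Marginals of log-concave functions are log-concave \citep{prekopa1973}. In particular, if $\mu$ is Gaussian on $\R^r$ and $K\subset\R^r\times\R$ is convex, then $t\mapsto\mu\{x:(x,t)\in K\}$ is log-concave.
\item A centered log-concave real variable $Y$ satisfies $\E Y^2\le C(\E|Y|)^2$ \citep{borell1974}.
\item Conditioning a Gaussian vector on a convex set of positive measure does not increase the variance of any coordinate \citep{brascamp1976}.
\item A nondegenerate Gaussian has an optimal set of at most $n$ k-means centers. Every such set has exactly $n$ points, and each is the mean of its Voronoi cell, which has positive mass. For each $q\ge1$, $\N(0,1)$ has a $q$-level quantizer with mean squared error at most $C/q^2$ \citep{graf2000}.
\item For positive semi-definite $\mA,\mL$ and every $k$, Horn's inequality gives $\sum_{j\le k}\eig_j(\mL^{1/2}\mA\mL^{1/2})\le\sum_{j\le k}\eig_j(\mL)\eig_j(\mA)$ \citep{bhatia1997}.
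\item Gaussians maximize differential entropy for a given covariance. If $k\to\infty$ and $(\log n)/k\to\rho>0$, the optimal $n$-means error of $\N(0,\mI_k)$ is $k(e^{-2\rho}+o(1))$ \citep{cover2006}.
\end{enumerate}

\section{Proof of the Results of Section~\ref{sec:background}}\label{app:background}

\subsection{Proof of Lemma~\ref{lem:gain}}

The conditional mean of $\langle X,X'\rangle$ given $(J,J')=(k,l)$ is $\langle\bar x_k,\bar x_l\rangle$. The loss of a matrix $\overline{\mC}$ is therefore
\[
\|\mL\|_F^2-\|\mM(J)\|_F^2+\sum_{k,l}h_kh_l\big(\langle\bar x_k,\bar x_l\rangle-\overline C_{kl}\big)^2 .
\]
The matrix $(\sqrt{h_kh_l}\langle\bar x_k,\bar x_l\rangle)_{k,l}$ is positive semi-definite and has the same nonzero eigenvalues as $\mM(J)$. The Eckart-Young theorem gives the claims for fixed $J$.

Let $\mu$ be the law of $X$. The assignment functions $T_k(x)=\Prob(J=k\mid X=x)$ form a weak-$*$ compact set in $L^\infty(\mu)^n$. Both $h_k$ and $h_k\bar x_k$ depend continuously on them. So does $h_k\bar x_k\bar x_k^\top$, because $h_k|\bar x_k|^2\le\int|x|^2T_k\,d\mu$ tends to $0$ with $h_k$. Hence the attainable matrices $\mM(J)$ form a compact set, and minimizers exist. \qed

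\subsection{Proof of Proposition~\ref{prop:align}}

The conditional covariances of $\xi$ given $J$ have average $\mI-\mA(J)$. By (F6) and the concavity of $\log\det$, the mutual information between $\xi$ and $J$ is at least $-\frac12\log\det(\mI-\mA(J))$. It is also at most $\log n$. This proves (i).

Take a minimizer $(J,\mZ)$, and write $\mA(J)=U\diag(a_1,\dots,a_p)U^\top$ with $U$ orthogonal and $(a_j)$ non-increasing. By Lemma~\ref{lem:gain} and (F5), the partial sums of $(\lambda_ja_j-\nu_j)_{j\le d}$ are nonnegative. Since $(\nu_j)$ is nonnegative and non-increasing, Abel summation gives $\sum_{j\le d}\nu_j(\lambda_ja_j-\nu_j)\ge0$. Therefore
\begin{equation}\label{eq:abel}
\sum_{j\le d}\lambda_j^2a_j^2\ \ge\ G_{n,d}+\sum_{j\le d}(\lambda_ja_j-\nu_j)^2 .
\end{equation}
The vector $U^\top\xi$ is standard Gaussian. Pairing its first $d$ coordinates with $J$ gives a label for the truncated problem, with $\mA=\diag(a_1,\dots,a_d)$ and gain $\sum_{j\le d}\lambda_j^2a_j^2$.

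Conversely, a label for the truncated problem extends to $X$ by drawing the other coordinates independently. This pads $\mM$ with zeros, so the truncated optimum is at most $G_{n,d}$. Together with \eqref{eq:abel}, this proves (ii) and (iii). \qed

\subsection{Proof of Remark~\ref{rem:finite}}

Almost surely the empirical distribution converges to $\N(0,\mL)$ in the $2$-Wasserstein distance. So there are couplings $(X_N,X)$ with $\E|X_N-X|^2\to0$. By gluing, any label for one of the two vectors becomes a label for the other. Conditional expectation is a contraction in $L^2$, so the two matrices $\mM(J)$ differ by $o(1)$, uniformly in $J$. The claim follows from Lemma~\ref{lem:gain} and the compactness shown in its proof. \qed

\section{The All-or-Nothing Law: Proof of Theorem~\ref{thm:gap}}\label{app:gap}

\subsection{The cost of removing a center}

In this subsection $\mu=\N(0,\diag(w_1,\dots,w_r))$ with all $w_j>0$, and $z_1,\dots,z_n$ are optimal k-means centers for $\mu$. Let $V_k$ be the Voronoi cell of $z_k$ and $h_k=\mu(V_k)$. Let $v_{kj}$ be the variance of coordinate $j$ conditionally on $V_k$. Define
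\[
u_k(x)=\min_{l\ne k}|x-z_l|^2-|x-z_k|^2=\min_{l\ne k}\big(|z_l-z_k|^2-2\langle x-z_k,z_l-z_k\rangle\big).
\]
This function is concave, and $V_k=\{u_k\ge0\}$. Removing $z_k$ increases the error by
\[
\kappa_k=\int(u_k)_+\,d\mu=\int_0^\infty\mu(u_k>s)\,ds .
\]

\begin{lemma}\label{lem:swap}
The following hold.
\begin{enumerate}[label=(\alph*)]
\item For all $k,l\in[n]$ and $j\in[r]$, we have $h_lv_{lj}\le C\kappa_k$.
\item If some center has a nonzero $j$-th coordinate, then $\kappa_k\le4w_jh_k$ for some $k$.
\item Let $\sigma_k^2=\sum_jv_{kj}$ and $g_k=\sum_j(1-v_{kj}/w_j)$. If $g_k\ge6$, then $\kappa_k\le Ch_k\sigma_k^2/g_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\rho(x)=\min_i|x-z_i|$. After $z_k$ is replaced by a point $z$, the squared distance from $x$ to the nearest center is at most
\[
\rho(x)^2+u_k(x)_+-\big(\rho(x)^2-|x-z|^2\big)_+ .
\]
By optimality, $\int(\rho^2-|x-z|^2)_+\,d\mu\le\kappa_k$.

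Let $Y$ be the $j$-th coordinate of $x-z_l$, conditionally on $V_l$. It is centered and log-concave by (F4) and (F1). Take $z=z_l+se_j$, where $e_j$ is the $j$-th basis vector and $s=\E|Y|/2$. Restricting the integral to $V_l$ gives
\[
\kappa_k\ge h_l\,\E(2sY-s^2)_+\ge h_l\big(s\,\E|Y|-s^2\big)=\tfrac14h_l(\E|Y|)^2 .
\]
Now apply (F2).

(b) Choose $k$ maximizing $|z_{kj}|$. After a reflection, $\zeta=z_{kj}>0$. Then $z_{lj}-z_{kj}\ge-2\zeta$ for all $l$, so $u_k(x-te_j)\ge u_k(x)-4t\zeta$ for $t>0$. Hence
\[
\{u_k>4t\zeta\}\subset V_k+te_j .
\]
The function $t\mapsto\log\mu(V_k+te_j)$ is concave by (F1). Its derivative at $0$ is $-\zeta/w_j$, because $z_k$ is the mean of $V_k$. Thus $\mu(V_k+te_j)\le h_ke^{-t\zeta/w_j}$. It follows that $\mu(u_k>s)\le h_ke^{-s/(4w_j)}$ for $s>0$, and we integrate in $s$.

(c) Let $V^t=z_k+t(V_k-z_k)$ for $t>0$, and let $\varphi$ be the density of $\mu$. Then
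\[
\mu(V^t)=t^r\int_{V_k}\varphi\big(z_k+t(x-z_k)\big)\,dx .
\]
By (F1), $\log\mu(V^t)$ is concave in $t$. Its derivative at $t=1$ is $r-\sum_jv_{kj}/w_j=g_k$. With $\varepsilon=3/g_k\le1/2$, we obtain $\mu(V^{1-\varepsilon})\le e^{-3}h_k$.

If $x\in V_k\setminus V^{1-\varepsilon}$, some $l\neq k$ satisfies $2\langle x-z_k,z_l-z_k\rangle>(1-\varepsilon)|z_l-z_k|^2$. Then $|z_l-z_k|\le4|x-z_k|$, and
\[
u_k(x)\le\varepsilon|z_l-z_k|^2\le16\varepsilon|x-z_k|^2 .
\]
Put $s_0=64\varepsilon\sigma_k^2$. By Markov's inequality, $\mu(u_k>s_0)\le(e^{-3}+\frac14)h_k\le h_k/2$.

The function $s\mapsto\mu(u_k>s)$ is log-concave by (F1), and equals $h_k$ at $0$. It is therefore at most $h_k2^{-s/s_0}$ for $s\ge s_0$. Hence $\kappa_k\le2s_0h_k$.
\end{proof}

\subsection{The weakest retained direction}

By Proposition~\ref{prop:align}, we may assume that $d=p$ and fix an optimal label $J$ with $\mA(J)=\diag(a_j)$, where
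\[
a_1\ge\dots\ge a_r>0,\qquad a_j=0\ \ (j>r),\qquad\sum_j\ell(a_j)\le S .
\]
We must show that $a_r\ge c$. Since $\|\mM\|_F^2\ge\sum_jM_{jj}^2$, every label $\tilde J$ satisfies
\begin{equation}\label{eq:compare}
\sum_j\lambda_j^2A_{jj}(\tilde J)^2\le G_{n,p}=\sum_j\lambda_j^2a_j^2 .
\end{equation}
Taking for $\tilde J$ the sign of $\xi_1$ shows that $r\ge1$. Set $\gamma_j=\lambda_j^2a_j$.

\begin{lemma}\label{lem:thin}
There is a universal $C_0$ such that, for every $I\subset[r]$,
\[
\sum_{j\in I}\log\frac{\gamma_j}{C_0\gamma_r}\le S .
\]
\end{lemma}

\begin{proof}
Let $W=(\sqrt{\gamma_j}\,\xi_j)_{j\le r}$. The k-means error of a label $\tilde J$ for $W$ is $\sum_j\gamma_j(1-A_{jj}(\tilde J))$. The inequality $2\gamma_jA\le\lambda_j^2A^2+\lambda_j^2a_j^2$ and \eqref{eq:compare} give $\sum_j\gamma_jA_{jj}(\tilde J)\le\sum_j\gamma_ja_j$. So $J$ minimizes this error, and the points $\E[W\mid J=k]$ are optimal k-means centers for $W$.

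One of these centers has a nonzero $r$-th coordinate, because $a_r>0$. Let $k$ be given by Lemma~\ref{lem:swap}(b) with $j=r$, and let $V_l$ be a cell of largest mass. By Lemma~\ref{lem:swap}(a),
\[
v_{lj}\le C\gamma_rh_k/h_l\le C\gamma_r\qquad\text{for all }j\le r .
\]
Since $h_l\ge1/n$, the law of $(W_j)_{j\in I}$ conditioned on $V_l$ has density at most $n$ with respect to its unconditioned law. Their Kullback-Leibler divergence is thus at most $\log n$. By (F6), this divergence is at least $\frac12\sum_{j\in I}(\log(\gamma_j/v_{lj})-1)$. The lemma follows.
\end{proof}

\subsection{End of the proof}

By (F4), fix a universal $K\ge1$ such that, for all $x\ge1$, the standard Gaussian has a quantizer with $\lfloor e^{K/2}x\rfloor$ levels and error at most $1/(20x^2)$. Below, $c$ and $C$ may depend on $K$.

\textbf{Step 0: bounded $n$.}
Suppose that $S<K$. The sign of $\xi_1$ explains a fraction $2/\pi$ of its variance. So \eqref{eq:compare} gives
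\[
\frac4{\pi^2}\le\sum_ja_j^2\le a_1\sum_j\ell(a_j)\le a_1K .
\]
Lemma~\ref{lem:thin} with $I=\{1\}$ yields $\gamma_r\ge c\gamma_1\ge c\lambda_1^2\ge c\lambda_r^2$. Hence $a_r\ge c$. From now on $S\ge K$.

\textbf{Step 1: comparison with scalar quantizers.}
Let $m\ge1$ be the largest index with $\sum_{j\le m}(\log(\lambda_j^2/\lambda_m^2)+K)\le S$, and put $\lambda_{p+1}=0$. By continuity, there is a positive $\theta\in[\lambda_{m+1}^2,\lambda_m^2]$ such that
\begin{equation}\label{eq:crude}
S-K\le\sum_{j\le m}\Big(\log\frac{\lambda_j^2}{\theta}+K\Big)\le S .
\end{equation}
For $j\le m$, quantize $\xi_j$ with $\lfloor e^{K/2}\lambda_j/\sqrt\theta\rfloor$ levels. The product label takes at most $n$ values, and it satisfies $\lambda_j^2(1-A_{jj}^2)\le\theta/10$ for $j\le m$. By \eqref{eq:compare},
\begin{equation}\label{eq:head}
\sum_{j\le m}\lambda_j^2(1-a_j^2)\le\frac{m\theta}{10}+\theta\sum_{j>m}a_j^2 .
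\end{equation}
Let $T=\sum_{j>m}a_j$. We use $a\le\ell(a)$, then \eqref{eq:crude}, then Jensen's inequality with \eqref{eq:head}:
\[
T\le S-\sum_{j\le m}\ell(a_j)\le2mK+\sum_{j\le m}\log\frac{\lambda_j^2(1-a_j^2)}{\theta}\le2mK+m\log\Big(\frac1{10}+\frac Tm\Big).
\]
Thus $T\le Cm$, and the left side of \eqref{eq:head} is at most $Cm\theta$.

\textbf{Step 2: $\gamma_r\ge c\theta$.}
Put $a=a_{\lceil m/2\rceil}$. At least $m/2$ terms on the left of \eqref{eq:head} are at least $\theta(1-a^2)$, and $\sum_{j>m}a_j^2\le aT$. Hence $\frac12(1-a^2)\le\frac1{10}+Ca$. It follows that $a\ge c_1$ for a universal $c_1\in(0,\frac12]$.

The set $I=\{j\le m:a_j\ge c_1\}$ thus has at least $m/2$ elements. The other indices satisfy
\[
\sum_{j\in[m]\setminus I}\log\frac{\lambda_j^2}{\theta}\le\frac43\sum_{j\le m}\frac{\lambda_j^2(1-a_j^2)}{\theta}\le Cm .
\]
With \eqref{eq:crude} and $\gamma_j\ge c_1\lambda_j^2$ on $I$, this gives $\sum_{j\in I}\log(\gamma_j/\theta)\ge S-Cm$. Subtracting from Lemma~\ref{lem:thin},
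\[
|I|\log\frac{\theta}{C_0\gamma_r}\le Cm .
\]
So $\gamma_r\ge c\theta$, that is, $a_r\ge c\theta/\lambda_r^2$.

\textbf{Step 3: directions far above the level $\theta$.}
Let $L\ge8$ be a universal constant, chosen below. If $\lambda_r^2\le L\theta$, Step 2 gives $a_r\ge c/L$. It remains to rule out the case
\[
\lambda_r^2>L\theta\qquad\text{and}\qquad a_r\le1/3 .
\]
In this case $r\le m$, so the last sum in \eqref{eq:head} vanishes. Each index $j$ with $r<j\le m$ contributes at least $\theta$ to the left side, so $m\le10r/9$. Therefore
\begin{equation}\label{eq:fine}
\sum_{j\le r}\lambda_j^2(1-a_j^2)\le\frac{r\theta}9 .
\end{equation}
The term $j=r$ shows that $\lambda_r^2\le r\theta/8$, and hence $r\ge8L\ge64$. Also by \eqref{eq:fine}, at most $4r/(27L)$ indices $j\le r$ have $a_j\le1/2$. So at least $r/2$ indices $j<r$ have $\gamma_j\ge L\theta/2$.

We now change the weight of direction $r$. Set $w_j=\gamma_j$ for $j<r$, and $w_r=\lambda_r^2/8$. Let $\tilde J$ be an optimal k-means label for $(\sqrt{w_j}\,\xi_j)_{j\le r}$. We write $\tilde a_j=A_{jj}(\tilde J)$ and use the notation of Lemma~\ref{lem:swap} for its cells. Its error is at most that of $J$, so by \eqref{eq:fine}
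\[
\sum_kh_k\sigma_k^2\le\frac{r\theta}9+\frac{\lambda_r^2}8\le\frac{r\theta}4 .
\]
The cells with $\sigma_k^2\le r\theta$ therefore have total mass at least $3/4$.

Consider such a cell. All terms of $g_k$ are nonnegative by (F3). Keeping those with $w_j\ge L\theta/2$ gives $g_k\ge r/2-2r/L\ge r/4\ge6$. Lemma~\ref{lem:swap}(a) with $l=k$, combined with Lemma~\ref{lem:swap}(c), gives $v_{kr}\le C_1\theta$, where $C_1$ does not depend on $L$.

On the remaining cells, $v_{kr}\le w_r$ by (F3). Choosing $L=\max(8,32C_1)$, we get
\[
1-\tilde a_r=\sum_kh_k\frac{v_{kr}}{w_r}\le\frac14+\frac{8C_1}L\le\frac12 .
\]
The optimality of $\tilde J$ also gives $\sum_{j<r}\gamma_j\tilde a_j+w_r\tilde a_r\ge\sum_{j<r}\gamma_ja_j$. Using $\lambda_j^2\tilde a_j^2\ge2\gamma_j\tilde a_j-\gamma_ja_j$ for $j<r$, we conclude that
\[
\sum_{j\le r}\lambda_j^2\tilde a_j^2\ \ge\ \sum_{j<r}\lambda_j^2a_j^2+\lambda_r^2\Big(\tilde a_r^2-\frac{\tilde a_r}4\Big)\ \ge\ \sum_{j<r}\lambda_j^2a_j^2+\frac{\lambda_r^2}8\ >\ \sum_{j\le r}\lambda_j^2a_j^2 .
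\]
This contradicts \eqref{eq:compare}.

Hence $a_r\ge c_\star$ in all cases. Finally, $rc_\star\le\sum_j\ell(a_j)\le S$. \qed

\section{Water-Filling: Proof of Theorem~\ref{thm:rank}}\label{app:rank}

We again assume that $d=p$ and keep the optimal label of Appendix~\ref{app:gap}. Put
\[
t_j=\lambda_j^2/\omega,\qquad x_j=\ell(a_j),\qquad y_j=\ell(b_j),\qquad F_t(x)=t(1-e^{-x})^2-x\quad(x\ge0).
\]

\subsection{The problem in one coordinate}

\begin{lemma}\label{lem:scalar}
If $t\le t_\star$, then $F_t$ is maximal at $0$. If $t\ge t_\star$, then $F_t$ is maximal at $y=\ell(\alpha(t))$, and for all $x\ge c_\star$,
\[
F_t(y)-F_t(x)\ge c\min\big(|x-y|,|x-y|^2\big).
\]
\end{lemma}

\begin{proof}
The derivative of $\ell(a)/a^2$ has the sign of $a/(1-a)-2\ell(a)$. This expression vanishes at $0$, decreases on $(0,\frac12)$ and then increases to infinity. So $a_\star$ is the unique minimizer of $\ell(a)/a^2$. Equivalently, $F_{t_\star}\le0$, with equality only at $0$ and $\ell_\star$. This settles the case $t\le t_\star$.

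Let $t\ge t_\star$ and $\psi(x)=e^{-x}(1-e^{-x})$. Then $y\ge\ell_\star>1$ and $2t\psi(y)=1$, so $F_t'(x)=\psi(x)/\psi(y)-1$. On $[1,\infty)$ we have $(\log\psi)'\le-1+1/(e-1)<-0.4$. On this interval, $F_t'(x)$ therefore has the sign of $y-x$, and $|F_t'(x)|\ge c\min(|x-y|,1)$. Integration proves the inequality for $x\ge1$.

For $x<1$, we have $F_t(\ell_\star)-F_t(x)\ge F_{t_\star}(\ell_\star)-F_{t_\star}(x)=-F_{t_\star}(x)$. This is nonnegative, so $y$ is a global maximizer. It is at least $c$ when $c_\star\le x<1$. Adding the bound already proved for $F_t(y)-F_t(\ell_\star)$ gives $F_t(y)-F_t(x)\ge c(1+y-\ell_\star)\ge c|x-y|$ for such $x$.
\end{proof}

\subsection{A nearly optimal label}

\begin{lemma}\label{lem:code}
We have $G_{n,p}\ge\sum_j\lambda_j^2b_j^2-C\omega S^{2/3}$.
\end{lemma}

\begin{proof}
For $j\le D$, set $w_j=\lambda_j^2b_j$. The definition of $\alpha$ gives $w_j(1-b_j)=\omega/2$. It suffices to construct a label $\tilde J$ with
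\begin{equation}\label{eq:goal}
\sum_{j\le D}w_j\big(1-A_{jj}(\tilde J)\big)\le\frac{D\omega}2+C\omega S^{2/3}.
\end{equation}
Indeed, the lemma then follows from \eqref{eq:compare} and $\lambda_j^2A^2\ge\lambda_j^2b_j^2+2w_j(A-b_j)$.

Let $K'\ge10$ be a universal constant, chosen below, and let $m=\min(D,\lceil K'S^{2/3}\rceil)$. For $j\le m$, quantize $\xi_j$ with $n_j=\lfloor e^{(y_j-\ell_\star)/2}\rfloor\ge1$ levels. By (F4), each of these coordinates contributes at most $Cw_je^{-y_j}\le C\omega$ to \eqref{eq:goal}. If $m=D$, we are done, since $\prod_jn_j\le n$ by \eqref{eq:budget}.

Otherwise, let $I=\{m+1,\dots,D\}$. Then $|I|\le S$. As $(y_j)$ is non-increasing with sum at most $S$, we have $y_j\le S^{1/3}/K'$ on $I$. By \eqref{eq:budget}, the number of labels available for $\xi_I$ is
\[
n'=\Big\lfloor n\Big/\prod_{j\le m}n_j\Big\rfloor\ \ge\ \Big\lfloor\exp\Big(\frac12\sum_{j\in I}y_j+\frac{m\ell_\star}2\Big)\Big\rfloor .
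\]

For $j\in I$, write $\xi_j=Y_j+\sqrt{1-b_j}\,\eta_j$, with independent variables $Y_j\sim\N(0,b_j)$ and $\eta_j\sim\N(0,1)$. Let $\Delta(\xi_I,z)=\sum_{j\in I}w_j(\xi_j-z_j)^2$. Let $\iota$ be the log-density of the law of $(\xi_I,Y)$ with respect to the product of its marginals. Then
\[
\Delta(\xi_I,Y)=\frac\omega2|\eta|^2,\qquad\iota=\frac12\Big(\sum_{j\in I}y_j+|\xi_I|^2-|\eta|^2\Big).
\]
Put $s=\frac\omega2(|I|+S^{2/3})$ and $\tau=\frac12\sum_{j\in I}y_j+S^{2/3}$. Bernstein's inequality for chi-squared variables shows that the event $\mathcal G=\{\Delta(\xi_I,Y)\le s,\ \iota\le\tau\}$ fails with probability at most $Ce^{-cS^{1/3}}$.

Take as centers the origin and $n'-1$ independent copies of $Y$, drawn independently of $\xi$. Given $\xi_I$, each random center $z$ satisfies $\Delta(\xi_I,z)\le s$ with probability at least $e^{-\tau}\Prob(\mathcal G\mid\xi_I)$. We use the inequality $(1-uv)^q\le1-u+e^{-qv}$ for $u,v\in[0,1]$, and the bound $(n'-1)e^{-\tau}\ge S$, which holds because $K'\ge10$. The probability that no center achieves $\Delta\le s$ is then at most
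\[
\Prob(\mathcal G^c)+e^{-S}\le Ce^{-c_2S^{1/3}},
\]
where $C$ and $c_2>0$ do not depend on $K'$.

On that event we use the origin. Its error $\Delta(\xi_I,0)$ has $L^2$ norm at most $\sqrt3\sum_{j\in I}w_j\le\omega Se^{S^{1/3}/K'}$. Choose $K'=\max(10,4/c_2)$. By the Cauchy-Schwarz inequality, the expected error is at most $s+C\omega$.

Some fixed choice of centers does at least as well. Combining the index of the nearest center with the scalar labels gives \eqref{eq:goal}.
\end{proof}

\subsection{End of the proof}

Set $\delta_j=F_{t_j}(y_j)-F_{t_j}(x_j)$. We have $t_j\ge t_\star$ for $j\le D$ and $t_j\le t_\star$ for $j>D$, so $\delta_j\ge0$ by Lemma~\ref{lem:scalar}. By definition,
\begin{equation}\label{eq:deficit}
\sum_j\delta_j=\frac1\omega\Big(\sum_j\lambda_j^2b_j^2-G_{n,p}\Big)+\sum_j(x_j-y_j).
\end{equation}
The first term on the right is at most $CS^{2/3}$ by Lemma~\ref{lem:code}. The second is at most $\ell_\star$ by Proposition~\ref{prop:align}(i) and \eqref{eq:budget}. The left side is nonnegative, so all three quantities in \eqref{eq:deficit} are $O(S^{2/3})$ in absolute value. This proves the claim on the gain, and it gives
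\begin{equation}\label{eq:stability}
\sum_j\delta_j\le CS^{2/3},\qquad\Big|\sum_j(x_j-y_j)\Big|\le CS^{2/3}.
\end{equation}

Let $q=\min(r,D)\le S$. For $j\le q$, Theorem~\ref{thm:gap} gives $x_j\ge c_\star$. By Lemma~\ref{lem:scalar} and the Cauchy-Schwarz inequality,
\[
\sum_{j\le q}|x_j-y_j|\le C\sum_{j\le q}\big(\delta_j+\sqrt{\delta_j}\big)\le CS^{5/6}.
\]
For $j>q$, either all the $x_j$ vanish or all the $y_j$ vanish. The differences $x_j-y_j$ with $j>q$ thus have a common sign, and \eqref{eq:stability} gives $\sum_{j>q}|x_j-y_j|\le CS^{5/6}$.

Exactly $|r-D|$ terms of this last sum are nonzero. Each is at least $\min(c_\star,\ell_\star)$, by Theorem~\ref{thm:gap} and the definition of $b_j$. Hence $|r-D|\le CS^{5/6}$. The bound on the spectrum follows from $|a_j-b_j|\le|x_j-y_j|$.

Finally, $F_{t_j}(y_j)\ge F_{t_j}(0)=0$ gives $\sum_j\lambda_j^2b_j^2\ge\omega\sum_jy_j\ge\omega(S-\ell_\star)$, as stated after the theorem. \qed

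\subsection{Proof of Corollary~\ref{cor:rank}}

The two problems have the same value exactly when some optimal barycenter has rank at most $d$. So $d_\star$ is the least rank of an optimal barycenter, and Theorem~\ref{thm:rank} applies with $d=p$.

Item (i) follows from $D_p\le S/\ell_\star$. In (ii), $S_m=m\ell_\star$. Thus $D_p=\lfloor S/\ell_\star\rfloor<p$, $\omega=1/t_\star$, and $b_j=a_\star$ for $j\le D_p$. In (iii), $S_m/m$ is a Riemann sum of the monotone integrable function $u\mapsto\ell(\alpha(t_\star u^{-2\beta}))$ on $(0,1]$. \qed

\section{Sequential Methods: Proof of Theorem~\ref{thm:seq}}\label{app:seq}

\textbf{Proof of (i).}
The label returned by DR$\to$C is optimal for the truncated vector and independent of the other coordinates. Its gain is $G_{n,d}$ by Proposition~\ref{prop:align}(ii).

\textbf{Proof of (ii).}
Take an optimal barycenter, and use the notation of Appendix~\ref{app:rank} for the problem in dimension $p$. The gain of C$\to$DR is $\sum_{j\le d}\lambda_j^2a_j^2$.

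Fix $\varepsilon\in(0,a_\star)$, and let $m$ be the number of indices with $a_j\ge a_\star-\varepsilon$. Each $j$ with $m<j\le D$ has $|a_j-b_j|\ge\varepsilon$. Theorem~\ref{thm:rank} therefore gives $r-m\le CS^{5/6}/\varepsilon$.

If $d\le m$, the efficiency is at least $(a_\star-\varepsilon)^2$, because $G_{n,d}\le\sum_{j\le d}\lambda_j^2$.

If $d>m$, the gain is at least $G_{n,p}-\omega\sum_{m<j\le r}t_j$. For $j>m$ we have $a_j<a_\star$, so
\[
\delta_j\ge F_{t_j}(\ell(0.9))-F_{t_j}(x_j)\ge(0.81-a_\star^2)t_j-\ell(0.9)\ge t_j/4-3 .
\]
With \eqref{eq:stability}, this gives $\sum_{m<j\le r}t_j\le CS^{5/6}/\varepsilon$. Since $G_{n,p}\ge\omega(S-CS^{2/3})$ and $G_{n,p}\ge G_{n,d}$, the efficiency is $1-o(1)$, uniformly in $p$, $d$ and $\mL$.

Letting $\varepsilon\to0$ shows that the lower limit of the infimum is at least $a_\star^2$.

For the matching example, take $\mL=\mI_p$ with $p\ge S$, and $d=\lfloor S^{9/10}\rfloor$. For large $n$, $b_j=a_\star$ for all $j\le d$, so Theorem~\ref{thm:rank} gives $\sum_{j\le d}a_j^2=a_\star^2d+o(d)$. Quantizing each of $d$ coordinates with $\lfloor n^{1/d}\rfloor\to\infty$ levels shows that $G_{n,d}=d-o(d)$. The efficiency thus tends to $a_\star^2$.

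\textbf{Proof of (iii).}
In either method, k-means is applied to a standard Gaussian whose dimension, divided by $S$, tends to infinity. Let $J$ be the resulting label. Here $\mM(J)=\mA(J)$, and $J$ maximizes its trace.

Fix $B>0$ and apply (F6) to $\lceil BS\rceil$ coordinates. This gives $\tr\mA(J)\ge(B(1-e^{-1/B})-o(1))S$. Letting $B\to\infty$, we get $\tr\mA(J)\ge(1-o(1))S$.

Proposition~\ref{prop:align}(i) and the inequality $\ell(a)\ge a+a^2/2$ then yield
\[
\|\mA(J)\|_F^2\le2\big(S-\tr\mA(J)\big)=o(S).
\]
By Lemma~\ref{lem:gain}, the gain of either method is $o(S)$. On the other hand, $G_{n,d}=(a_\star^2/\ell_\star+o(1))S$ by Theorem~\ref{thm:rank}. So both efficiencies tend to $0$.

Finally, the rank of $\mA(J)$ is at least $(\tr\mA(J))^2/\|\mA(J)\|_F^2$, and this quantity divided by $S$ tends to infinity. \qed

\end{document}
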